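# Knapsack with Removal When Items Arrive in Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds an adversary needs in the online knapsack problem with removal. The items arrive in $k$ batches, and a randomized algorithm repacks once per batch. For the proportional problem with two batches, we prove that the optimal expected competitive ratio is exactly the constant $1.26958\ldots$ that Gehnen et al. (MFCS 2026) obtained as a lower bound. For arbitrary profits, the optimal ratio is exactly $1+1/\mathrm e$ with two batches, more than $1.489$ with three, and $2-\Theta(1/k)$ with $k$. All results concern oblivious adversaries and place no limit on running time. The proportional problem with three or more batches remains open.

**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online computation, knapsack problem, removal, randomization, batch arrival

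## 1 Introduction

In the online knapsack problem with removal, an algorithm maintains a set of items of bounded total weight while new items arrive. It may discard packed items, but it never gets a discarded or rejected item back. In the *proportional* problem, the profit of an item equals its weight. In the *general* problem, profits are arbitrary.

The best published lower bound for randomized algorithms in the proportional problem is roughly $1.27$, due to Gehnen, Güven, Hächler, Komm, and Královič [7]. Their adversary makes little use of time. It shows a collection of items, lets the algorithm choose among them, and then adds at most one more item. The argument would be unaffected if the whole collection arrived at once.

In this paper, we turn this feature into a parameter and ask: *what is the optimal competitive ratio if the items arrive in only $k$ batches?* The case $k=2$ captures every lower bound argument that confronts the algorithm with a single decision. Larger values of $k$ measure what the adversary gains from further decisions.

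### 1.1 Preliminaries

An item $x$ has a weight $w(x)\in(0,1]$ and a profit $p(x)>0$, and both functions extend additively to sets. A set is *feasible* if its weight is at most $1$. In the proportional problem, we identify items with their weights. We write $\mathrm{Opt}(A)$ for the largest profit of a feasible subset of $A$, and $\mathrm{Opt}$ for the optimum of the whole instance.

An instance consists of finite, possibly empty batches $B_1,\dots,B_k$. Starting with $K_0=\emptyset$, the algorithm sees $B_i$ and chooses a feasible set $K_i\subseteq K_{i-1}\cup B_i$. It knows $k$, and the instance does not depend on its random choices. It is *$c$-competitive*, or has *fill ratio* $1/c$, if $\mathbb E[p(K_k)]\ge \mathrm{Opt}/c$ on every instance. We denote the infimum of the achievable values of $c$ by $c_k^{\rm prop}$ and $c_k^{\rm gen}$ for the two problems. Lower bounds on these quantities also hold when the items arrive one by one.

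### 1.2 Related Work

Iwama and Taketomi [9] gave a deterministic algorithm for the proportional problem that always packs at least a $(\sqrt5-1)/2$ fraction of the optimal weight, and they showed that this is best possible. Deterministic algorithms for the general problem have an unbounded ratio [10]. For randomized algorithms, Han, Kawase, and Makino [8] proved the bounds $5/4$ and $10/7$ for the proportional problem, and $1+1/\mathrm e$ and $2$ for the general one. Their $2$-competitive algorithm chooses at random between a greedy solution and the most profitable item. Other work considers several knapsacks [4], advice [2], and recourse with bounded weights [6]; see also the survey [3].

The closest work is [7]. Besides proving the lower bound, it shows that the linear program for its particular item sequence gives nothing better. It also offers evidence that no "single-round" argument does, by suggesting that maximal feasible subsets be treated as single items. This does not yet give an algorithm, since an optimal solution may use only part of such a subset.

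Batch arrivals have been studied for matching by Lee and Singla [11] and by Feng and Niazadeh [5]. We are not aware of corresponding bounds for a single knapsack with removal and indivisible items.

### 1.3 Contribution

Section 2 introduces a threshold rule on subset sums. In Section 3, we use it to prove $c_2^{\rm prop}=1.26958\ldots$, with no restriction on either batch. Any improvement of the lower bound of [7] therefore needs at least three batches. We also attain this ratio with items arriving one by one, provided that no two of the items before the last fit together.

Section 4 treats general profits. We prove $c_2^{\rm gen}=1+1/\mathrm e$, so the lower bound of [8] is exactly the two-batch value. A third batch already raises the ratio above $1.489$, and for an absolute constant $\gamma>0$ we obtain
$$2-\frac4{k+3}\ \le\ c_k^{\rm gen}\ \le\ 2-\frac{\gamma}{k}.$$
Our value of $\gamma$ is very small, so the upper bound only establishes the order of convergence.

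## 2 A Threshold Technique for Two Batches

Suppose the algorithm must choose a feasible subset of a known set $A$. It then receives the remaining, *late* items and packs the best available set. Fix an optimal solution, and let $T$ be its part in $A$. If the algorithm holds a set $S$ with $w(S)\le w(T)$, it can use $S$ in place of $T$ and earn at least $\mathrm{Opt}-p(T)+p(S)$. This suggests keeping the lightest set whose profit reaches a random threshold.

For the proportional problem, let
$$h(z):=2-\frac1z+\ln(1-z),\qquad 0<z<1 .$$
Since $h'(z)=1/z^2-1/(1-z)$, the maximum of $h$ is attained at $u:=(\sqrt5-1)/2$. Let $v\approx0.73042$ be the unique solution in $(0,1)$ of
$$v+\ln(1-v)=h(u). \tag{1}$$
These are the constants of [7], whose lower bound simplifies by (1) to
$$c^*:=2-v\approx1.26958 .$$
We put $f:=1/c^*<0.79$ and note that $f(1-v)=1-f$. The threshold distribution below is modeled on the primal solution in [7].

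▶ **Lemma 1.** *Consider the proportional problem with $V:=\mathrm{Opt}(A)<1$. Let $z$ be an item of $A$, and let $X\subseteq A$ be a feasible set that contains all items of $A$ lighter than $z$. Suppose that $X$ has a subset of weight $\alpha$ with $1-z\le\alpha\le z$. Then the following rule earns at least $f\cdot\mathrm{Opt}$ in expectation.*

- *With probability $1-f$, keep an optimal subset of $A$.*
- *With probability $f$, draw $\theta\in[0,V]$ with $\Pr[\theta\le t]=(1-V)/(1-t)$ for $0\le t\le V$. Keep $X$ if $\theta\le\alpha$. Otherwise keep a lightest feasible subset of $A$ of weight at least $\max\{\theta,z\}$.*

**Proof.** Condition on the second alternative. Let $\xi:=\alpha$ if $\theta\le\alpha$, and let $\xi$ be the weight of the kept set otherwise. The algorithm always holds a subset of weight $\xi$, and
$$V-\mathbb E[\xi]=\int_0^V\Pr[\xi\le t]\,\mathrm dt\le(1-V)\left(\frac{z-\alpha}{1-\alpha}+\ln\frac{1-z}{1-V}\right).$$
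Since $1-\alpha\le z$, we have $(z-\alpha)/(1-\alpha)\le2-1/z$. Using $h(z)\le h(u)$, equation (1), and $\ln x\le x-1$, we get
$$V-\mathbb E[\xi]\le(1-V)\left(v+\ln\frac{1-v}{1-V}\right)\le(1-v)V. \tag{2}$$

If $w(T)<z$, then $T\subseteq X$, and we put $\tau:=\alpha$. Otherwise we put $\tau:=w(T)$. Whenever $\theta\le\tau$, the profit is at least $\xi+\mathrm{Opt}-\tau$. In the first case this holds because the algorithm has kept $T$, and in the second because $\xi\le w(T)$. The expected profit is thus at least
$$\mathbb E[\xi]+\frac{1-V}{1-\tau}(\mathrm{Opt}-\tau)\ \ge\ \mathbb E[\xi]+\mathrm{Opt}-V,$$
where we used
$$(1-V)(\mathrm{Opt}-\tau)-(1-\tau)(\mathrm{Opt}-V)=(V-\tau)(1-\mathrm{Opt})\ge0 .$$
By (2), the two alternatives together earn at least $(1-f)V+f(\mathrm{Opt}-(1-v)V)=f\cdot\mathrm{Opt}$. ◀

## 3 A Tight Bound for the Proportional Problem

Lemma 1 needs a gap between $\alpha$ and $z$. For first batches without such a gap, we show that a random choice among at most three sets is enough.

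▶ **Theorem 2.** $c_2^{\rm prop}=c^*$.

**Proof.** We begin with the upper bound. If $\mathrm{Opt}(B_1)\ge0.79$, the algorithm keeps an optimal subset of $B_1$ and is done. Otherwise, call an item *small* if its weight is at most $0.21$. Every feasible subset of $B_1$ weighs less than $0.79$, so the small items of $B_1$ can be added to it one at a time without overflow. The algorithm therefore keeps all of them, and we count them as late items.

Let $A$ consist of the other items $a_1\le a_2\le\cdots$ of $B_1$, and let $V:=\mathrm{Opt}(A)<0.79$. If $A$ is feasible, the algorithm keeps it and is optimal. Otherwise, let $X=\{a_1,\dots,a_J\}$ be the longest feasible prefix, and put $z:=a_{J+1}$. Then $J$ is the largest cardinality of a feasible subset of $A$, and $J\le3$ because $4\cdot0.21>V$. Let $Y$ be an optimal subset of $A$, and put $s:=a_1+a_2$.

Extend $T$ to an inclusion-maximal feasible set $T'\subseteq A$. A set $S$ *covers* $T'$ if $|S|=|T'|$ and, for each $i$, the $i$-th lightest item of $S$ is no heavier than that of $T'$. In that case, replacing the items of $T$ by their counterparts shows that keeping $S$ earns at least
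$$\mathrm{Opt}-w(T')+w(S)\ \ge\ \mathrm{Opt}-V+w(S). \tag{3}$$
Keeping any set $S$ also earns at least $w(S)$. For $J\ge2$, let $\ell$ be the lightest item with $\ell>1-a_1$, if there is one. If $|T'|=1$, then $\ell$ exists and $\{\ell\}$ covers $T'$.

**Case 1: $a_J+z\ge1$.** This includes $J=1$. Lemma 1 applies with $\alpha=a_J$.

In the remaining cases, we show that the expected profit is at least $0.79\cdot\mathrm{Opt}$. We repeatedly use $V\le\mathrm{Opt}\le1$.

**Case 2: $J=2$ and $a_2+z<1$.** Since $s+z>1$, we have $V\ge a_2+z>1-a_1$. Keeping $X$ earns at least
$$\mathrm{Opt}-V+s, \tag{4}$$
unless $T'$ is a single item lighter than $s$. Indeed, $X$ covers every feasible pair, and it can replace any single item of weight at least $s$.

*Case 2a: $s\ge0.58$, and $\ell$ does not exist or $\ell\ge s$.* Keep $X$ or $Y$ with equal probability. Since (4) applies, this earns at least $(\mathrm{Opt}+s)/2\ge0.79\cdot\mathrm{Opt}$.

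*Case 2b: $\ell<s$.* Here $\ell>1-a_1\ge1-s/2$, and thus $s>2/3$. Keep $X$ with probability $0.6$ and $\{\ell\}$ with probability $0.4$. If (4) applies, this earns at least
$$0.6(\mathrm{Opt}-V+s)+0.4(1-s/2)\ \ge\ 0.6\cdot\mathrm{Opt}+0.19 .$$
Otherwise $w(T')<s$, and by (3) it earns at least
$$0.6s+0.4(\mathrm{Opt}-s+\ell)\ \ge\ 0.4\cdot\mathrm{Opt}+0.4 .$$
Both bounds are at least $0.79\cdot\mathrm{Opt}$.

*Case 2c: $s<0.58$.* Let $W:=\{a_1,z\}$. Let $Z:=\{\ell\}$ if $\ell$ exists, and $Z:=Y$ otherwise. Then $w(W)>1-a_2$ and $w(Z)>1-a_1$. Keep one of $X,W,Z$ uniformly at random.

If $T'=X$, this earns at least $(\mathrm{Opt}+2-s)/3\ge(\mathrm{Opt}+1.42)/3$. Otherwise $W$ or $Z$ covers $T'$. Moreover, (4) applies, because $1-a_1>0.71>s$. We then earn at least
$$\frac{2(\mathrm{Opt}-V)+s+w(W)+w(Z)}3\ \ge\ \frac{2\cdot\mathrm{Opt}+0.42}{3}.$$
Again, both bounds are at least $0.79\cdot\mathrm{Opt}$.

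**Case 3: $J=3$.** We first claim that every maximal feasible pair $\{x,y\}$ with $x\le y$ has $y>1-s$. The pair is not $\{a_1,a_2\}$, so we may take $y$ to be an item other than these two. Suppose that $y\le1-s$. Then $\{a_1,a_2,y\}$ is feasible, so $y\le V-s$, and maximality forces $x$ to be different from $a_1$ and $a_2$. But then
$$x+y+a_1\le2(V-s)+a_1\le2V-3a_1<0.95,$$
which contradicts maximality and proves the claim.

If a maximal pair exists, let $W$ consist of $a_1$ and the lightest item heavier than $1-s$. This set covers every maximal pair, so it is feasible, and $w(W)>1-a_2$. Keep one of the following $r\le3$ sets uniformly at random: $X$; $W$, if a maximal pair exists; and $\{\ell\}$, if $\ell$ exists.

One of these sets covers $T'$. Their total weight exceeds $0.63+0.79(r-1)$, since
$$w(X)>0.63,\qquad w(X)+w(W)>1.42,\qquad w(X)+\ell>1.42,\qquad w(X)+w(W)+\ell>2.21 .$$
Furthermore, $\mathrm{Opt}-V+0.63\ge0.79\cdot\mathrm{Opt}$, because $\mathrm{Opt}\ge V$ and $0.79V<0.63$. By (3), the expected profit is at least
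$$\frac{\mathrm{Opt}-V+0.63+0.79(r-1)}{r}\ \ge\ 0.79\cdot\mathrm{Opt}.$$

**Lower bound.** This is the bound of [7], and we include a short derivation. Let $B_1$ consist of $t_0=1-u+\varepsilon$ and of equally spaced items $u=t_1<\dots<t_n=v$, where $\varepsilon>0$ is small. No two of them fit together. We may assume that an algorithm with fill ratio $g$ keeps exactly one of them, say $\xi$. Let $m:=\mathbb E[\xi]$.

An empty second batch gives $m\ge gv$. The second batch $\{1-t_i\}$ has $\mathrm{Opt}=1$ and gives $g\le m+(1-t_i)\Pr[\xi\le t_i]$. Hence
$$v-m=\sum_{i<n}(t_{i+1}-t_i)\Pr[\xi\le t_i]\ \ge\ (g-m)\Lambda,\qquad\text{where }\Lambda:=\sum_{i<n}\frac{t_{i+1}-t_i}{1-t_i}.$$
As $\varepsilon\to0$ and $n\to\infty$, the sum $\Lambda$ tends to $h(u)-\ln(1-v)=v<1$. Thus $v\ge g\Lambda+gv(1-\Lambda)$, which in the limit reads $1/g\ge2-v$. ◀

The threshold can also be maintained online. For the instances considered in [7], the adversary therefore gains nothing by revealing the prefix gradually.

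▶ **Theorem 3.** *Suppose that the items of a proportional instance arrive one by one, and that no two of the items before the last fit together. On such instances, the optimal expected competitive ratio is $c^*$.*

**Proof.** The lower bound above uses only such instances. For the upper bound, an item of weight at least $0.79$ is kept until the end. An item that fits with some earlier item must be the last, and the algorithm then packs the best available set. The other items form the set $A$.

If $|A|=1$, keeping that item is optimal. Otherwise Lemma 1 applies with $X=\{a_1\}$, $\alpha=a_1$, and $z=a_2$, where $a_1$ and $a_2$ are the two lightest items. Its rule keeps either the heaviest item or the lightest item of weight at least $\theta$. The first option is clearly online.

For the second, start with $V=\theta=0$. When an item $y>V$ arrives, retain $\theta$ with probability $(1-y)/(1-V)$. Otherwise redraw $\theta$ from the distribution for $y$, conditioned on $(V,y]$. Then set $V:=y$. This preserves the distribution of Lemma 1. After every step, the required item is either the one already held or the new one. ◀

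## 4 General Profits

We now allow arbitrary profits. We first settle the case of two batches, and then bound $c_k^{\rm gen}$ from both sides.

### 4.1 Two Batches

The technique of Section 2 becomes simpler here. We use the threshold density known from minimax-regret pricing [1].

▶ **Theorem 4.** $c_2^{\rm gen}=1+1/\mathrm e$.

**Proof.** Let $A=B_1$ be nonempty, and let $V:=\mathrm{Opt}(A)$. With probability $1/(\mathrm e+1)$, keep an optimal subset of $A$. Otherwise draw $\theta\in[V/\mathrm e,V]$ with density $1/\theta$, and keep a lightest feasible subset of profit at least $\theta$.

If $\theta\le p(T)$, the kept set is no heavier than $T$. In any case, the late part of the optimal solution is available. The second alternative thus earns at least
$$\mathrm{Opt}-p(T)+\mathbb E\big[\theta\cdot\mathbf 1_{\theta\le p(T)}\big]\ \ge\ \mathrm{Opt}-V/\mathrm e .$$
The overall expected profit is at least $\mathrm e\cdot\mathrm{Opt}/(\mathrm e+1)$. The matching lower bound is the case $k=2$ of Theorem 5. ◀

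### 4.2 A Lower Bound for $k$ Batches

Define $\sigma_1:=0$ and
$$\sigma_{r+1}:=\sigma_r+\max_{\sigma_r<z\le1}(z-\sigma_r)\ln\frac1z .$$
The increment is at most $(1-\sigma_r)/\mathrm e$, so $\sigma_r<1$ for all $r$, and the maximum is attained at some $z<1$. We have $\sigma_2=1/\mathrm e$, $\sigma_3>0.489$, and $\sigma_4>0.565$.

In each batch, the adversary offers one very light item and a range of heavy items, none of which fits with it. The algorithm needs a heavy item in case the instance ends. If the instance continues, however, the new heavy items fit with all earlier light items, and any light item that was discarded is a permanent loss.

▶ **Theorem 5.** *For every $k\ge1$, we have $c_k^{\rm gen}\ge1+\sigma_k\ge2-4/(k+3)$.*

**Proof.** Fix an algorithm with fill ratio $g>0$ and an integer $n\ge1$. Put $\delta_i:=(n+3)^{i-k-2}$. For $i<k$, let $r:=k-i$, let $z$ be the maximizer in the definition of $\sigma_{r+1}$, and let $y:=z-\sigma_r$. The batch $B_i$ consists of

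- a *pebble* of weight $(n+2)\delta_i$ and profit $y$, and
- for $j=0,\dots,n$, a *boulder* of weight $1-(n+1-j)\delta_i$ and profit $z_j:=z+j(1-z)/n$.

The batch $B_k$ is a single boulder of weight $1-\delta_k$ and profit $1$. No two boulders fit together. The pebbles before $B_i$ have total weight $\delta_i-\delta_1$, so each boulder of $B_i$ fits with all of them. The pebble of $B_i$ fits with no boulder of $B_1,\dots,B_i$.

Let $W_i$ be the total profit of the pebbles before $B_i$, and let $C_i$ be the expected profit of the pebbles in $K_{i-1}$. Define
$$\lambda_i:=\frac{C_i+1}{g}-(W_i+1).$$
We show by downward induction that $\lambda_i\ge\sigma_{k-i+1}-(k-i)/n$. Since $\lambda_1=1/g-1$, the first inequality of the theorem follows by letting $n\to\infty$.

For $i=k$, the optimum is at least $W_k+1$, and the algorithm earns at most $C_k+1$. Hence $\lambda_k\ge0$.

Now let $i<k$, and let $q$ be the probability that $K_i$ contains the new pebble. Let $\xi$ be the profit of the boulder in $K_i$, where we set $\xi:=1$ for a boulder from an earlier batch and $\xi:=0$ if there is none. Then $\Pr[\xi>0]\le1-q$. Put $\lambda:=\lambda_i+1/n$. We consider three continuations.

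First, all further batches may be empty. Then $g(W_i+1)\le C_i+qy+\mathbb E[\xi]$, and hence
$$\mathbb E[\xi]\ \ge\ 1-g\lambda-qy. \tag{5}$$

Second, for some $j<n$, the only further item may have profit $1$ and weight $(n-j)\delta_i+\delta_1$. It fits with boulder $j$ and the earlier pebbles, but with no heavier boulder. Thus
$$g(W_i+z_j+1)\ \le\ C_i+qy+1+\mathbb E[\xi\mathbf 1_{\xi\le z_j}].$$
Rounding $t$ down to some $z_j$, we obtain
$$\mathbb E[\xi\mathbf 1_{\xi\le t}]\ \ge\ gt-g\lambda-qy\qquad\text{for all }t\in[z,1). \tag{6}$$
Every $\xi\in[z,1]$ satisfies $1=\xi+\xi\int_\xi^1t^{-2}\,\mathrm dt$. Therefore (5) and (6) give
$$1-q\ \ge\ \mathbb E[\xi]+\int_z^1\frac{\mathbb E[\xi\mathbf 1_{\xi\le t}]}{t^2}\,\mathrm dt\ \ge\ 1+g\ln\frac1z-\frac{g\lambda+qy}{z}.$$
Since $z-y=\sigma_r$, this yields
$$\lambda_i+\frac rn\ \ge\ \lambda\ \ge\ \frac qg\,\sigma_r+z\ln\frac1z. \tag{7}$$

Third, the instance may continue with $B_{i+1}$. We have $C_{i+1}\le C_i+qy$ and $W_{i+1}=W_i+y$, so the induction hypothesis gives
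$$\lambda_i+\frac rn\ \ge\ \sigma_r+\Big(1-\frac qg\Big)y. \tag{8}$$
We average (7) and (8) with weights $y/z$ and $\sigma_r/z$. The terms containing $q$ cancel, and we get $\lambda_i+r/n\ge\sigma_r+y\ln(1/z)=\sigma_{r+1}$. This completes the induction.

Finally, put $d_r:=1-\sigma_r$. The choice $z=1-d_r/2$ shows that $d_{r+1}\le d_r-d_r^2/4$. Hence $1/d_{r+1}\ge1/d_r+1/4$, and so $d_k\le4/(k+3)$. ◀

### 4.3 An Upper Bound for $k$ Batches

▶ **Theorem 6.** *There is a constant $\gamma>0$ such that $c_k^{\rm gen}\le2-\gamma/k$ for every $k\ge1$.*

We start from a variant of the algorithm of [8] and examine the instances on which it earns little more than half of the optimum. Two further strategies, used with probability $\Theta(1/k)$, gain a constant on these instances. Throughout, let
$$\varepsilon:=10^{-8},\qquad\eta:=\frac{\varepsilon^2}{20k}.$$
For the analysis, we normalize $\mathrm{Opt}=1$ and let $O$ be an optimal solution.

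Call an item *light* if its weight is at most $1/2$, and *heavy* otherwise. Order the items by nonincreasing *density* $p(x)/w(x)$, breaking ties by a fixed order of arrival. The *greedy prefix* of a set is its longest feasible initial segment. An item outside the greedy prefix cannot enter it when more items arrive. The following strategies are therefore online.

- Max keeps a most profitable item. Let $H$ be its final profit.
- Greedy keeps the greedy prefix of all items. Let $P$ be the final prefix, and let $G:=p(P)$.
- Light keeps the greedy prefix $Q_i$ of the light items in $B_1,\dots,B_i$. Let $L:=p(Q_k)$.

We have
$$G\ge1-H\qquad\text{and}\qquad L\ge1-H. \tag{9}$$
The first inequality is the standard bound from the fractional knapsack problem. So is the second if $O$ has only light items. Otherwise the light items of $O$ weigh less than $1/2$ and have profit at least $1-H$. The set $Q_k$ either contains all light items or is a densest segment of weight more than $1/2$, so it is at least as profitable.

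An instance is *tight* if both $G$ and $L$ are at most $1-H+\eta$. A tight instance has *type I* if $H\le1/2-100\varepsilon$. In any other tight instance, $G<1$, so some item follows $P$ in the order. Let $\rho$ be the density of the first such item, and let $R:=1-w(P)$. The fractional bound and tightness give
$$1\ \le\ G+\rho R\ \le\ G+H\ \le\ 1+\eta. \tag{10}$$
Such an instance has *type II* if $R\ge1/2+\varepsilon$, and *type III* otherwise.

**The strategy Hedge.** Draw $U\in[0,1)$ uniformly, and give each heavy item $x$ the *level* $\lfloor U+\log_2p(x)\rfloor$. The *candidate* is the lightest heavy item of the highest level seen so far, with ties going to the earliest. After batch $i$, let $Q_i'$ be the part of $Q_i$ that is still available. Suppose that the candidate $x$ is available, and that $(Q_i'\setminus D)\cup\{x\}$ is feasible for some $D\subseteq Q_i'$ with $p(D)\le\varepsilon p(x)/(2k)$. Then Hedge keeps such a set. Otherwise it keeps $Q_i'$.

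▶ **Lemma 7.** *Hedge always earns at least $1-H-\varepsilon/2$. On instances of type II, its expected profit is at least $1-0.51H-\varepsilon/2$.*

**Proof.** An item of $Q_k$ can be lost only through one of the at most $k$ sets $D$. These have total profit at most $\varepsilon/2$. By (9), the light items alone give the first claim.

In an instance of type II, we have $w(P)\le1/2-\varepsilon$. Thus $P$ consists of light items and is an initial segment of $Q_k$. The set $Q_k\setminus P$ consists of the densest light items outside $P$, and its profit is $L-G\le\eta$. It either contains all light items outside $P$ or weighs more than $\varepsilon$. Consequently,
$$\text{every feasible set of light items outside }P\text{ has profit at most }\beta:=\eta/\varepsilon. \tag{11}$$

The light items of $O$ therefore have profit at most $G+\beta\le1-H+\eta+\beta$. Hence $O$ contains a heavy item $y$ with $p(y)\ge H-\eta-\beta\ge0.999H$. We also get $p(O\cap P)\ge1-H-\beta$, and thus $p(P\setminus O)\le\eta+\beta$. Applying (11) again, we find for every $i$ that
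$$p\big(Q_i\setminus(O\cap P)\big)\ \le\ \eta+2\beta\ <\ 0.11\,\varepsilon/k. \tag{12}$$

With probability at least $1-\log_2(H/p(y))\ge0.99$, no heavy item has a higher level than $y$. In this event, the final candidate $x$ satisfies $w(x)\le w(y)$ and $p(x)>p(y)/2>0.24$, and it is the candidate from its arrival onward. It fits with $O\cap P$. By (12), the choice $D=Q_i'\setminus(O\cap P)$ is admissible in each of these steps, so Hedge keeps $x$ to the end. This adds at least $0.99\cdot p(y)/2\ge0.49H$ to the expected profit. ◀

Instances of type III turn out to be almost proportional, so we can apply the algorithm of Iwama and Taketomi.

**The strategy Band.** Draw $U\in[0,1)$ uniformly, and put each item $x$ into the *band* $\lfloor U+50\ln(p(x)/w(x))\rfloor$. Process the items one by one. A band becomes *active* once the items seen in it weigh more than $0.02$ in total. Band runs the algorithm of [9] on the weights of the items in the highest active band and rejects all other items. Whenever a new highest band becomes active, it restarts with an empty knapsack, beginning with the current item.

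▶ **Lemma 8.** *On instances of type III, we have $H\le1/2+2\varepsilon$, and the expected profit of Band is at least $0.55$.*

**Proof.** Let $\kappa:=\sum_{x\in P}(p(x)-\rho w(x))\ge0$. By (10), we have $\rho+\kappa=G+\rho R\le1+\eta$ and $H\le\rho R+\eta$. Since $R<1/2+\varepsilon$ and $H>1/2-100\varepsilon$, it follows that
$$H\le1/2+2\varepsilon,\qquad\rho\ge1-204\varepsilon,\qquad\kappa\le205\varepsilon .$$

Put $\mu:=1/5000$. The items of density above $\rho\mathrm e^{\mu}$ lie in $P$, so their total weight is at most $\kappa/(\rho\mu)<0.011$. Next, $p(O)=1$ and $\rho+\kappa\le1+\eta$ imply
$$\rho\,(1-w(O))+\sum_{x\in O\setminus P}(\rho w(x)-p(x))\ \le\ \eta,$$
where all terms on the left are nonnegative. Thus $w(O)>0.999$, and the items of $O$ with density below $\rho\mathrm e^{-\mu}$ weigh less than $0.001$. The items of $O$ with density in $[\rho\mathrm e^{-\mu},\rho\mathrm e^{\mu}]$ therefore weigh more than $0.98$.

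With probability $1-100\mu=0.98$, this interval lies within one band. That band then becomes active, and no higher band does. The final run misses items of total weight at most $0.02$ from the band, so it sees a feasible set of weight at least $0.96$. It packs weight at least $0.618\cdot0.96$, at density at least $\rho\mathrm e^{-0.02}$. The expected profit is at least
$$0.98\cdot0.618\cdot0.96\cdot\mathrm e^{-0.02}\rho\ >\ 0.55 .\qquad ◀$$

**Proof of Theorem 6.** Let Main run Max with probability $2/5$ and Hedge otherwise. By Lemma 7, its expected profit is always at least
$$\frac12+\frac15\Big(\frac12-H\Big)-0.3\varepsilon ,$$
and on type II it is at least $0.6-0.3\varepsilon$. It is therefore at least $1/2+19.7\varepsilon$ on types I and II. By Lemma 8, it is at least $1/2-0.7\varepsilon$ on type III.

Let Aux run Band with probability $20\varepsilon$ and Main otherwise. Aux earns at least $1/2+9\varepsilon$ on types I and II. By Lemma 8, it earns at least $1/2+0.3\varepsilon$ on type III.

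Let Base run Max, Greedy, and Light with probabilities $1/2$, $1/4$, and $1/4$. By (9), it always earns at least $1/2$, and it earns at least $1/2+\eta/4$ on instances that are not tight.

Our algorithm runs Aux with probability $\eta/4$ and Base otherwise. On tight instances, it earns at least $1/2+0.075\,\varepsilon\eta$. On all others, it earns at least $(1-\eta/4)(1/2+\eta/4)\ge1/2+\eta/16$. Its fill ratio is thus at least $1/2+\varepsilon^3/(320k)$, which proves the claim with $\gamma=\varepsilon^3/160$. ◀

## 5 Conclusion and Future Work

We determined the optimal randomized ratio of the knapsack problem with removal for two batches. It is $1.26958\ldots$ for proportional profits and $1+1/\mathrm e$ for general ones. For general profits, further batches do help the adversary, and the distance to $2$ is of order $1/k$.

Two questions remain. The first is whether $c_3^{\rm prop}>c_2^{\rm prop}$. By Theorems 2 and 3, any better lower bound must use at least three batches, and it must contain two items that fit together before the last item arrives. The second is whether $c_k^{\rm gen}=1+\sigma_k$ for every $k$. This holds for $k\le2$, while for larger $k$ our upper bound matches only the order of $2-c_k^{\rm gen}$.
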